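\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\def\theequation{\arabic{section}.\arabic{equation}}
\def\thelemma{\arabic{section}.\arabic{lemma}}
\def\theprop{\arabic{section}.\arabic{prop}}
\def\thedfn{\arabic{section}.\arabic{dfn}}
\def\theexm{\arabic{section}.\arabic{exm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Id}{I_{n\times n}}

\begin{document}
\title{Delayed observers for triangular systems under weak observability assumptions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Theodosis, Boskos and Tsinias on state estimation, with arbitrarily small delay, for locally Lipschitz triangular systems. As in their work, bounds on the input and on the growth of the state are known, and so is a partition of the time axis into intervals, each containing an instant at which all coupling coefficients are nonzero. One formula for the gain, based on an observability Gramian, replaces their induction on the dimension. The resulting Luenberger-type observer has a saturated nonlinearity and converges for every admissible initial state, even without switching.
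\end{abstract}

\begin{IEEEkeywords}
observer design, nonlinear triangular systems, observability Gramian, switching dynamics.
\end{IEEEkeywords}

\section{Introduction}

Triangular systems are the classical setting for nonlinear observers; see \cite{GHO}, \cite{DBGR}, \cite{BT07}, \cite{AP}, \cite{AMPT} for high-gain and Kalman-like designs, and \cite{BoTs}, \cite{TK} for switching and hybrid ones. This note concerns the time-varying system
\begin{subequations}\label{sys}
\begin{align}
\dot x_i&=f_i(t,x_1,\ldots,x_i,u)+a_i(t,x_1,u)x_{i+1},\quad i=1,\ldots,n-1,\nonumber\\
\dot x_n&=f_n(t,x_1,\ldots,x_n,u),\label{sys:st}\\
y&=x_1,\label{sys:out}
\end{align}
\end{subequations}
with state $x\in\R^n$, input $u\in\R^p$ and output $y$. Observability can be lost while one of the coefficients $a_i$ vanishes. Boskos and Tsinias \cite{BoTs} treated systems without inputs for which this happens only on a null set of times. Theodosis, Boskos and Tsinias \cite{TBT} allowed it to happen on whole intervals. Under hypotheses H1 and H2 below, they showed that the state can be estimated with any prescribed positive delay: by one observer if a bound on the initial state is known, and by a switching sequence of observers otherwise.

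Our purpose is to prove their theorem in a simpler way. The difficulty is peaking. A high gain can shrink the error during a short interval on which all $a_i$ are nonzero, but it normally causes an overshoot that depends on the gain and on the size of the $a_i$. These are unknown until the interval arrives, so the overshoot cannot be compensated beforehand. We avoid it by measuring the error with the matrix $\Id+\lambda\Psi(t)$, where $\Psi$ is an observability Gramian. On a short interval, this matrix is comparable to a diagonal one with nonincreasing entries, and therefore lower triangular perturbations have a bound that does not depend on $\lambda$.

Section \ref{sec:defs} fixes the terminology, states the main result (Proposition \ref{main}) and relates the argument to earlier work. Section \ref{sec:prelim} proves the one lemma that is needed, and Section \ref{sec:proof} deduces the main result. Only elementary facts about ordinary differential equations are used.

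\section{Notations, Definitions and Main Result}\label{sec:defs}

\subsection{Notations}

A prime denotes transposition, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $B_R:=\{x\in\R^n:|x|\le R\}$. Inequalities between symmetric matrices refer to quadratic forms. For a function $g$ of time, $g_\tau(t):=g(t-\tau)$. We set $H:=(1,0,\ldots,0)$ and $f:=(f_1,\ldots,f_n)'$. The $n\times n$ matrix with $c_1,\ldots,c_{n-1}$ on the superdiagonal and zeros elsewhere is written $S(c_1,\ldots,c_{n-1})$. With $A(t,y,u):=S(a_1(t,y,u),\ldots,a_{n-1}(t,y,u))$, system \eqref{sys} reads
\[
\dot x=A(t,y,u)x+f(t,x,u),\qquad y=Hx.
\]

\subsection{Definitions and Main Result}

The definitions and hypotheses are those of \cite{TBT}, except that we drop its continuous differentiability requirements on $f_i$, $a_i$ and the inputs. Throughout, $f_i$ and $a_i$ are continuous, and the right-hand side of \eqref{sys:st} is locally Lipschitz in $x$, uniformly for $(t,u)$ in compact sets. Setting $x_{i+1}=0$ shows that each $f_i$ has the same Lipschitz property.

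Let $\emptyset\ne M\subset\R^n$. For $t_0\ge0$ and $x_0\in M$, let $\U(t_0,x_0)$ be a nonempty set of continuous inputs on $[t_0,\infty)$, and let $\U$ denote this family. We write $O(t_0,M)$ for the set of input-output pairs $(u,y)$ generated by $x(t_0)=x_0\in M$ and $u\in\U(t_0,x_0)$.

\smallskip
\noindent\textbf{H1.} There are a function $\beta:\R_{\ge0}^2\to\R_{\ge0}$, nondecreasing in each argument, and a continuous $\bar u:\R_{\ge0}\to\R_{>0}$ with the following property. For all $t_0\ge0$, $x_0\in M$ and $u\in\U(t_0,x_0)$, the solution exists on $[t_0,\infty)$ and
\begin{equation}\label{H1}
|x(t)|\le\beta(t,|x_0|),\qquad |u(t)|\le\bar u(t),\qquad\forall t\ge t_0.
\end{equation}

\noindent\textbf{H2.} For each $t_0\ge0$ and $(u,y)\in O(t_0,M)$, a sequence $t_0=T_0<T_1<\cdots$ with $T_\nu\to\infty$ is known a priori, such that every interval $(T_{\nu-1},T_\nu)$ contains an instant $\hat t_\nu$ with
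\begin{equation}\label{H2}
a_i(\hat t_\nu,y(\hat t_\nu),u(\hat t_\nu))\ne0,\qquad i=1,\ldots,n-1.
\end{equation}

The model, $\beta$, $\bar u$ and $(T_\nu)$ are available to the designer at time $t_0$, whereas the instants $\hat t_\nu$ are not. A time-dependent map constructed from these data and from $(u,y)$ is \emph{causal} if its value at time $t$ involves $(u,y)$ only through the restriction to $[t_0,t)$.

\begin{dfn}\label{def:obs}
The \emph{Infinitesimally Delayed Observer Design Problem (IDODP)} is solvable with respect to $(M,\U)$ if, for all $\tau>0$, $t_0\ge0$ and $(u,y)\in O(t_0,M)$, there are a continuous causal map $G:[t_0+\tau,\infty)\times\R^n\times\R\times\R^p\to\R^n$ and a nonempty set $\bar M\subset\R^n$ such that each solution of
\[
\dot z=G(t,z,y_\tau(t),u_\tau(t)),\qquad z(t_0+\tau)\in\bar M,
\]
exists for all $t\ge t_0+\tau$ and satisfies $x_\tau(t)-z(t)\to0$ as $t\to\infty$.
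\end{dfn}

\begin{dfn}\label{def:sw}
The \emph{Infinitesimally Delayed Switching Observer Design Problem (IDSODP)} is solvable with respect to $(M,\U)$ if, for all $\tau>0$, $t_0\ge0$ and $(u,y)\in O(t_0,M)$, there are times $t_0+\tau=t_1<t_2<\cdots$ tending to infinity, continuous causal maps $G_m:[t_{m-1},t_{m+1}]\times\R^n\times\R\times\R^p\to\R^n$, $m\ge1$, and a nonempty set $\bar M\subset\R^n$ with the following properties. The solutions of
\[
\dot z_m=G_m(t,z_m,y_\tau(t),u_\tau(t)),\qquad z_m(t_{m-1})\in\bar M,
\]
exist on $[t_{m-1},t_{m+1}]$, and the function $Z$ that equals $z_m$ on $[t_m,t_{m+1})$ satisfies $x_\tau(t)-Z(t)\to0$ as $t\to\infty$.
\end{dfn}

To describe the observer, fix a continuous function $r$ with $r(t)\ge\beta(t,t)$, for instance $r(t):=\int_t^{t+1}\beta(s,s)ds$. Let $\pi_t:\R^n\to\R^n$ replace each coordinate by the nearest point of $[-r(t),r(t)]$. We shall use
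\begin{equation}\label{obs}
G(t,z,w,v):=A(t-\tau,w,v)z+f(t-\tau,\pi_{t-\tau}(z),v)+K(t-\tau)(w-Hz),
\end{equation}
where $K:[t_0,\infty)\to\R^n$ is a continuous gain.

\begin{prop}\label{main}
Suppose that \eqref{sys} satisfies H1 and H2. Then:

\noindent(i) the IDSODP is solvable with respect to $(M,\U)$;

\noindent(ii) the IDODP is solvable with respect to $(M,\U)$, by an observer of the form \eqref{obs} and with $\bar M=\R^n$. In particular, it is solvable with respect to $(B_R\cap M,\U)$ whenever $B_R\cap M\ne\emptyset$.
\end{prop}

Statement (i) and the last sentence of (ii) make up \cite[Proposition 2.1]{TBT}. The next example explains the presence of $\pi_t$ in \eqref{obs}.

\begin{exm}\label{ex}
Take $\dot x_1=ux_2$, $\dot x_2=(1+x_2)^2$, $y=x_1$, with $M=\{(0,-1)'\}$ and the single input $u(t)=(\max\{t-t_0-1,0\})^2$. Then $x_2\equiv-1$, so H1 holds, and H2 holds with $T_\nu=t_0+2\nu$. On $[t_0,t_0+1]$ we have $u=y=0$. Remove $\pi$ from \eqref{obs} and start the observer at the origin. For any continuous gain, its state at time $t_0+\tau+s$ is $(0,s/(1-s))'$, which escapes to infinity as $s\uparrow1$.
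\end{exm}

\subsection{Comparison with Previous Works}

The proof in \cite{TBT}, which extends that of \cite{BoTs}, has three layers. A compactness lemma turns a Lyapunov inequality on $\ker H$ into an output injection. An induction on the dimension applies this lemma repeatedly, on nested intervals, to build the Lyapunov matrix one row at a time. A further induction produces the switching observer. Here the first two layers are replaced by formula \eqref{gain}, and both statements of Proposition \ref{main} follow from the single estimate \eqref{key}. We retain three ideas from \cite{TBT} and \cite{BoTs}: using the delay to inspect the data in advance, contracting enough to offset the growth on the next interval, and enlarging the presumed bound on $|x_0|$ as time passes. The switching observers of \cite{TBT} also contain a cutoff. Its non-switching observer has none and starts at the origin, so it needs a modification for systems such as Example \ref{ex}.

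The other ingredients are classical. The gain \eqref{gain} is that of the Kalman--Bucy filter \cite{KB} without process noise. Diagonal scaling and Lipschitz extension of triangular nonlinearities are standard since \cite{GHO}, and the scaling is combined with Kalman-like gains in \cite{DBGR} and, under an excitation condition, in \cite{BT07}. A time-varying bound on the state is used for global convergence in \cite{AP}, and \cite{AMPT} prevents peaking by saturations in a different observer structure. The step on which our simplification rests is the bound \eqref{pert}, uniform in $\lambda$.

The closest later work that we know is by Tsinias and Kitsos \cite{TK}. They use the small-time expansion of a Gramian, as we do in Step 1 below, but their triangular application assumes that $f_1,\ldots,f_{n-1}$ involve no unmeasured state. Their estimator is a fixed-point iteration, and their hybrid observer requires a global Lipschitz condition. They also remark that the state could be recovered by differentiating the output repeatedly, and they exclude such estimators. No derivative of $u$ or $y$ enters our construction either.

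\section{Preliminary Results}\label{sec:prelim}

The following lemma provides an arbitrarily strong contraction, with an overshoot that depends neither on the contraction factor nor on how small the coefficients are.

\begin{lemma}\label{lem}
Let $J=[t_-,t_+]$ with $t_-<t_+$, let $\sigma,\varepsilon>0$, and let $c_1,\ldots,c_{n-1}:J\to[-\sigma,\sigma]$ be continuous. Put $A(t):=S(c_1(t),\ldots,c_{n-1}(t))$ and $\Gamma:=\exp(2+2n\sigma(t_+-t_-))$. From these data alone one can construct a continuous $K:J\to\R^n$ with $K(t_-)=K(t_+)=0$, such that every $e\in C^1(J;\R^n)$ with
\begin{equation}\label{err}
\dot e=A(t)e-K(t)He+g(t),\qquad |g_i(t)|\le\sigma\max_{j\le i}|e_j(t)|,\quad i=1,\ldots,n,
\end{equation}
satisfies
\begin{subequations}
\begin{align}
|e(t)|&\le\Gamma|e(t_-)|,\quad\forall t\in J;\label{growth}\\
|e(t_+)|&\le\varepsilon|e(t_-)|,\quad\text{provided that }c_1\cdots c_{n-1}\not\equiv0\text{ on }J.\label{contr}
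\end{align}
\end{subequations}
\end{lemma}

\begin{IEEEproof}
Since $|A|\le\sigma$ and $|g|\le\sqrt n\,\sigma|e|$, any gain gives
\begin{equation}\label{crude}
|\dot e|\le(2n\sigma+|K|)|e|.
\end{equation}
If $c_1\cdots c_{n-1}\equiv0$, take $K=0$ and apply Gronwall's inequality. Otherwise, choose an interior point of $J$ at which all $c_i$ are nonzero, and translate time so that this point is $0$.

\smallskip
\noindent\textbf{Step 1: The Gramian.} Let the symmetric matrix $\Psi$ solve
\begin{equation}\label{gram}
\dot\Psi=H'H-A(t)'\Psi-\Psi A(t),\qquad\Psi(0)=0.
\end{equation}
For small $\theta>0$ put $D_\theta:=\operatorname{diag}\{\theta^{1/2},\theta^{3/2},\ldots,\theta^{n-1/2}\}$. Then $\theta D_\theta AD_\theta^{-1}=A$ and $\theta^{1/2}HD_\theta^{-1}=H$. Consequently $s\mapsto D_\theta^{-1}\Psi(\theta s)D_\theta^{-1}$ solves \eqref{gram} on $[0,1]$ with $A(\theta s)$ in place of $A(t)$. As $\theta\downarrow0$, this coefficient converges uniformly to $A(0)$, and so
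\[
D_\theta^{-1}\Psi(\theta)D_\theta^{-1}\longrightarrow\int_0^1\exp(-sA(0)')H'H\exp(-sA(0))\,ds.
\]
The limit is positive definite, because for $v\ne0$
\[
H\exp(-sA(0))v=\sum_{i=1}^nc_1(0)\cdots c_{i-1}(0)\,v_i\frac{(-s)^{i-1}}{(i-1)!}
\]
is a nonzero polynomial in $s$. We can therefore choose first $\mu\in(0,1]$, and then $h>0$ with $h<\min\{1,t_+,\mu/(2n\sigma)\}$, such that
\begin{equation}\label{twosided}
\mu D_t^2\le\Psi(t)\le\mu^{-1}D_t^2,\qquad\forall t\in[0,h],
\end{equation}
where $D_0:=0$.

\smallskip
\noindent\textbf{Step 2: The gain on $[0,h]$.} Define
\begin{equation}\label{gain}
P(t):=\Id+\lambda\Psi(t),\qquad K(t):=\lambda P(t)^{-1}H',\qquad\lambda:=\frac{\Gamma^2}{\varepsilon^2\mu h^{2n-1}},
\end{equation}
and let $V:=e'Pe$, so that $V\ge|e|^2$ and $V(0)=|e(0)|^2$. By \eqref{twosided},
\[
\mu W^2\le P\le\mu^{-1}W^2,\qquad W:=\operatorname{diag}\{w_1,\ldots,w_n\},\qquad w_i:=(1+\lambda t^{2i-1})^{1/2}.
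\]
Since $t\le1$, we have $w_1\ge\cdots\ge w_n$. The triangular bound in \eqref{err} thus gives $w_i|g_i|\le\sigma\max_{j\le i}w_j|e_j|\le\sigma|We|$, and hence
\begin{equation}\label{pert}
g'Pg\le\mu^{-1}|Wg|^2\le n\sigma^2\mu^{-1}|We|^2\le n\sigma^2\mu^{-2}V.
\end{equation}
Using \eqref{err}, \eqref{gram} and \eqref{gain}, and then the Cauchy--Schwarz inequality with \eqref{pert}, we obtain
\[
\dot V=-\lambda e_1^2+2e'Ae+2e'Pg\le2\sigma V+2\sqrt n\,\sigma\mu^{-1}V\le4n\sigma\mu^{-1}V.
\]
The choice of $h$ yields $V(t)\le\exp(2)|e(0)|^2$ on $[0,h]$. Moreover, $V(h)\ge\lambda\mu h^{2n-1}|e(h)|^2=(\Gamma/\varepsilon)^2|e(h)|^2$ by \eqref{twosided}. Therefore
\begin{equation}\label{window}
|e(t)|\le\exp(1)|e(0)|,\quad\forall t\in[0,h];\qquad|e(h)|\le\exp(1)\frac{\varepsilon}{\Gamma}|e(0)|.
\end{equation}

\smallskip
\noindent\textbf{Step 3: The gain on the rest of $J$.} Extend $K$ continuously by two linear ramps down to zero, so short that $K(t_\pm)=0$ and $\int_{J\setminus[0,h]}|K|\le1$. By \eqref{crude}, the product of the growth factors of $|e|$ on $[t_-,0]$ and on $[h,t_+]$ is at most $\exp(1+2n\sigma(t_+-t_-))=\Gamma/\exp(1)$. Together with \eqref{window}, this proves \eqref{growth} and \eqref{contr}.
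\end{IEEEproof}

\section{Proof of Proposition \ref{main}}\label{sec:proof}

\begin{IEEEproof}[Proof of Proposition \ref{main}]
Fix $\tau>0$, $t_0\ge0$ and a solution $x$ with $x(t_0)=x_0\in M$, input $u\in\U(t_0,x_0)$ and output $y$. Put $c_i(t):=a_i(t,y(t),u(t))$.

\smallskip
\noindent\textbf{Design of the gain.} For each $\nu\ge1$, divide $[T_{\nu-1},T_\nu]$ into $N_\nu$ closed \emph{cells} of equal length less than $\tau$. By continuity and the Lipschitz property, there is $\sigma_\nu>0$ such that
\begin{equation}\label{sigma}
|a_i(t,\xi_1,v)|\le\sigma_\nu,\qquad|f_i(t,\xi_1,\ldots,\xi_i,v)-f_i(t,\zeta_1,\ldots,\zeta_i,v)|\le\sigma_\nu\max_{j\le i}|\xi_j-\zeta_j|
\end{equation}
for all $i$, $t\in[T_{\nu-1},T_\nu]$, $|v|\le\bar u(t)$ and $\xi,\zeta\in[-r(t),r(t)]^n$. Define
\[
\Gamma_\nu:=\exp\bigl(2N_\nu+2n\sigma_\nu(T_\nu-T_{\nu-1})\bigr),\qquad
\delta_\nu:=\frac1{(\nu+1)(1+r(T_{\nu-1}))},\qquad
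\varepsilon_\nu:=\frac{\delta_\nu}{\Gamma_\nu\Gamma_{\nu+1}}.
\]
All these numbers are known at time $t_0$. On each cell of $[T_{\nu-1},T_\nu]$, let $K$ be the gain of Lemma \ref{lem} with $\sigma=\sigma_\nu$ and $\varepsilon=\varepsilon_\nu$, the choices in the lemma being made by a fixed rule. If some $|c_i|$ exceeds $\sigma_\nu$ on the cell, put $K=0$ there instead.

The function $K$ is continuous, since it vanishes at the endpoints of the cells. The value $K(t-\tau)$ involves $(u,y)$ only on a cell containing $t-\tau$, and such a cell lies in $[t_0,t)$. Hence the map $G$ in \eqref{obs} is continuous and causal. In terms of $\hat x(t):=z(t+\tau)$, the observer is
\begin{equation}\label{shifted}
\dot{\hat x}=A(t,y,u)\hat x+f(t,\pi_t(\hat x),u)+K(t)(y-H\hat x).
\end{equation}
On bounded time intervals the right-hand side is globally Lipschitz in $\hat x$, so solutions are unique and exist for all future times.

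\smallskip
\noindent\textbf{The error estimate.} Let $\nu$ be so large that $T_{\nu-1}\ge|x_0|$. Let $\hat x$ be any solution of \eqref{shifted} on $[T_{\nu-1},T_{\nu+1}]$, and put $e:=x-\hat x$. On this interval \eqref{H1} gives $|x(t)|\le\beta(t,t)\le r(t)$, so that $\pi_t(x(t))=x(t)$. By \eqref{sigma}, the $c_i$ obey the bound required in Lemma \ref{lem} on every cell, and $e$ satisfies \eqref{err} with
\[
g:=f(t,\pi_t(x),u)-f(t,\pi_t(\hat x),u),
\]
because $\pi_t$ is $1$-Lipschitz in each coordinate.

The product of the constants $\Gamma\ge1$ of the lemma over the cells of $[T_{\nu-1},T_\nu]$ is $\Gamma_\nu$. By H2, one of these cells contains $\hat t_\nu$. Applying \eqref{contr} on that cell and \eqref{growth} on the others, we get $|e(T_\nu)|\le\varepsilon_\nu\Gamma_\nu|e(T_{\nu-1})|$. On $[T_\nu,T_{\nu+1}]$, \eqref{growth} gives $|e(t)|\le\Gamma_{\nu+1}|e(T_\nu)|$. Thus
\begin{equation}\label{key}
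|e(t)|\le\delta_\nu|e(T_{\nu-1})|,\qquad\forall t\in[T_\nu,T_{\nu+1}].
\end{equation}

\smallskip
\noindent\textbf{Establishment of (i).} Take $\bar M:=\{0\}$ and $t_m:=T_{m-1}+\tau$ for $m\ge1$. Let $G_1:=0$, and for $m\ge2$ let $G_m$ be the restriction of $G$ to $[t_{m-1},t_{m+1}]$. For large $m$, apply \eqref{key} with $\nu=m-1$ to $\hat x(t)=z_m(t+\tau)$. Since $\hat x(T_{m-2})=0$, we have $|e(T_{m-2})|=|x(T_{m-2})|\le r(T_{m-2})$. Therefore $|x_\tau(t)-z_m(t)|\le1/m$ on $[t_m,t_{m+1}]$, and $x_\tau-Z\to0$.

\smallskip
\noindent\textbf{Establishment of (ii).} Let $z$ start from any point of $\R^n$ at time $t_0+\tau$. Since $\delta_\nu\le1/2$, estimate \eqref{key} gives $|e(T_\nu)|\le\frac12|e(T_{\nu-1})|$ for all large $\nu$, so $e(T_\nu)\to0$. Applying \eqref{key} again shows that $e(t)\to0$, that is, $x_\tau-z\to0$. The same observer serves for any nonempty subset of $M$, in particular for $B_R\cap M$.
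\end{IEEEproof}

\section{Conclusions}

Under H1 and H2, both parts of the theorem of \cite{TBT} follow from one Lyapunov estimate for the matrix $\Id+\lambda\Psi$. The argument also shows that, once the nonlinearity is saturated at a growing level, a single delayed observer suffices without a known bound on the initial state. As in \cite{TBT}, the measurements are assumed exact and the gain need not be bounded in time; robustness to noise is not addressed.

\end{document}
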